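\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algoruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\items}{\mathcal{I}}
\newcommand{\classes}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\UB}{\mathit{UB}}
\newcommand{\tT}{\mathsf{T}}
\newcommand{\tS}{\mathsf{S}}
\newcommand{\tM}{\mathsf{M}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tH}{\mathsf{H}}
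\newcommand{\eps}{\varepsilon}

\title{A Best-Possible $3/2$-Approximation Algorithm\\ for the Bin Packing Problem with Setups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Bin Packing Problem with Setups} (BPPS), every class of items that appears in a bin takes up a setup weight and is charged a setup cost. Baldacci et al.\ gave a $2$-approximation algorithm, observed that no factor below $3/2$ is possible unless $\mathsf P=\mathsf{NP}$, and asked where the threshold lies. We settle this question with a deterministic $3/2$-approximation algorithm for arbitrary setup weights and setup costs. The guarantee has no additive term and holds component-wise: in polynomial time we compute a list of solutions such that, for every feasible solution with $k$ bins and setup cost $F$, some member of the list has at most $\lfloor 3k/2\rfloor$ bins and setup cost at most $3F/2$. We also show that $3/2$ is the asymptotic approximability threshold, even with zero setup costs, and that no deterministic algorithm that ignores the costs has a ratio below $2$.
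\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the \emph{Bin Packing Problem with Setups} (BPPS) has a set $\items=\{1,\dots,n\}$ of items with positive integer weights $w_i$. The items are divided into nonempty classes $\items_c$, indexed by $c\in\classes=\{1,\dots,m\}$. Class $c$ has a \emph{setup weight} $s_c\in\mathbb Z_{\ge0}$ and a \emph{setup cost} $f_c\in\mathbb Z_{\ge0}$. Bins have capacity $d\in\mathbb Z_{\ge1}$ and cost $r\in\mathbb Z_{\ge1}$ each, and $w_i+s_c\le d$ whenever $i\in\items_c$.

For $S\subseteq\items$, write $w(S):=\sum_{i\in S}w_i$, and let $\classes(S)$ be the set of classes that have an item in $S$. These classes are \emph{active} in $S$. The \emph{load} of $S$ is
\[
\ell(S):=w(S)+\sum_{c\in\classes(S)}s_c ,
\]
and $S$ is a \emph{packing pattern} if $\ell(S)\le d$. A feasible solution $\cS$ partitions $\items$ into nonempty packing patterns, one per bin. Its setup cost and its total cost are
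\[
F(\cS):=\sum_{S\in\cS}\ \sum_{c\in\classes(S)}f_c
\qquad\text{and}\qquad
\UB(\cS):=r\,|\cS|+F(\cS).
\]
The goal is to minimize the total cost, whose minimum on instance $I$ is written $\opt(I)$. Without setups, this is the classical \emph{Bin Packing Problem} (BPP).

The BPPS was introduced by \citet{B25a}, who study integer programming formulations. The work closest to ours is \citet{B25b}, whose notation we follow. It shows that the usual BPP heuristics have unbounded ratio on the BPPS, and that packing each class separately and then merging bins has ratio exactly $2$. As far as we know, this is the best guarantee to date. The same paper notes that the lower bound $3/2$ carries over from the BPP, where it is attained by First Fit Decreasing \citep{SL94}, and names the gap between $3/2$ and $2$ as its main open question.

Other packing problems with classes have a longer history. \citet{EIL10} give approximation schemes and hardness results for the problem in which the number of classes per bin is limited. \citet{TX15} study the asymptotic trade-off between the total number of bins and the number of bins used by each class. Neither model has setup weights.

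Setup weights do appear in makespan minimization on identical machines with class setup times. For that problem, \citet{DJ19} give fast $3/2$-approximation algorithms and \citet{JKMR19} give an efficient approximation scheme. In packing terms, these results fix the number of bins and enlarge their capacity, and they do not account for setup costs. We borrow from \citet{JKMR19} the two-level view in which classes are first cut into batches and the batches are then assigned to bins. We also use two classical techniques: rounding large items and enumerating configurations \citep{FL81,HS87}, and analysis by step-shaped weight functions \citep{J74,FS01}.

We prove that the approximability threshold of the BPPS is $3/2$. The algorithm lists polynomially many ways of cutting each class into pieces, and chooses among them by dynamic programming. The main difficulty is that there is no room for rounding losses: an instance may force the factor $3/2$ on almost all of its bins, so we can afford neither a factor $1+\eps$ nor one extra bin. Rounding losses are absorbed by a gap between two integer weight functions, one for the pieces of an optimal solution and one for ours. The last bin is saved by a parity argument.

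Section~\ref{sec:classical} recalls the performance measures and the classical results that we use. Section~\ref{sec:negative} proves two lower bounds. Section~\ref{sec:split} constructs the candidate splittings of a single class. Section~\ref{sec:algorithm} presents the algorithm and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:conclusions} lists some open questions.

\section{Performance measures and classical algorithms}\label{sec:classical}

Let $\cA(I)$ be the cost of the solution that algorithm $\cA$ returns on $I$, and let $\nu(I)$ be the smallest number of bins in an optimal solution. Following \citet{B25b}, the \emph{absolute} and \emph{asymptotic worst-case performance ratios} of $\cA$ are
\[
R_{\cA}:=\sup_I\frac{\cA(I)}{\opt(I)},
\qquad
R^\infty_{\cA}:=\lim_{k\to\infty}\ \sup_{I:\,\nu(I)\ge k}\frac{\cA(I)}{\opt(I)}\le R_{\cA}.
\]
An \emph{$\alpha$-approximation algorithm} is a polynomial-time algorithm with $R_{\cA}\le\alpha$. An algorithm is \emph{cost-oblivious} if its output does not depend on $r$ or on the setup costs.

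For the BPP, \emph{First Fit} (FF) puts each item into the first bin with enough room, and opens a bin only if there is none. Any two of its bins therefore hold more than one bin capacity in total. \emph{First Fit Decreasing} (FFD) applies FF to the items in non-increasing order of weight. Our algorithm relies on two published results.
\begin{itemize}
\item If a BPP instance can be packed into $h$ bins, then FFD uses at most $(11h+6)/9$ bins \citep{D13}.
\item For the 0--1 knapsack problem and any $\delta\in(0,1)$, a feasible set with at least $1-\delta$ times the optimal profit can be found in time polynomial in the input size and in $1/\delta$ \citep{IK75}. We call this the \emph{knapsack scheme with accuracy $\delta$}.
\end{itemize}

\section{Lower bounds on the worst-case performance of BPPS algorithms}\label{sec:negative}

For the BPP, the barrier $3/2$ disappears when the number of bins is large \citep{FL81}. For the BPPS it persists, because setup weights can keep many copies of a hard instance apart.

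\begin{proposition}\label{prop:asymptotic}
Unless $\mathsf P=\mathsf{NP}$, every polynomial-time algorithm $\cA$ for the BPPS has $R^\infty_{\cA}\ge3/2$, even on instances with zero setup costs.
\end{proposition}

\begin{proof}
The \textsc{Partition} problem asks whether given positive integers with sum $2\beta$, each at most $\beta$, can be divided into two sets of sum $\beta$. It is $\mathsf{NP}$-complete \citep{GJ79}. Create $\vartheta$ classes, each with these integers as item weights, and set $d=2\beta$, $r=1$, $s_c=\beta$ and $f_c=0$. No bin can hold two classes. Hence the optimum is $2\vartheta$ for a yes-instance and at least $3\vartheta$ for a no-instance. If $R^\infty_{\cA}<3/2$, then for a large enough constant $\vartheta$ the algorithm uses fewer than $3\vartheta$ bins exactly on the yes-instances.
\end{proof}

The algorithms of \citet{B25b} are cost-oblivious. A variant of their tight family shows that this property must be given up in order to improve on the factor $2$.

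\begin{proposition}\label{prop:oblivious}
Every deterministic cost-oblivious algorithm $\cA$ has $R_{\cA}\ge2$, whatever its running time.
\end{proposition}

\begin{proof}
Take $d=2q$, $r=1$, and $2q$ classes, each with $q+1$ unit-weight items and zero setup weight. Suppose that $\cA$ keeps each class within one bin. Then it uses $2q$ bins although $q+1$ suffice, so its ratio is $2q/(q+1)$ when all setup costs are zero. Suppose instead that $\cA$ spreads some class $c$ over several bins. Set $f_c=2q^2$ and all other setup costs to zero. Then $\cA$ pays at least $4q^2$, while one bin per class costs $2q+2q^2$. The ratio is again at least $2q/(q+1)$, which tends to $2$ as $q$ grows.
\end{proof}

\section{Class-wise splitting into pieces}\label{sec:split}

From now on, item and setup weights are divided by $d$, so that bins have capacity $1$. We set
\[
d_c:=1-s_c>0,\qquad W_c:=w(\items_c),\qquad \eps:=0.01,\qquad \gamma:=\frac1{100\,n^2}.
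\]
An item $i\in\items_c$ is \emph{coarse} if $w_i>\eps d_c$, and \emph{fine} otherwise. A \emph{piece} is a nonempty packing pattern whose items all belong to one class. Every piece has fewer than $100$ coarse items.

\begin{definition}
A \emph{splitting} of class $c$ is a partition of $\items_c$ into pieces, some of which may be labeled \emph{sealed}. The \emph{rank} and the \emph{volume} of an unsealed piece $P$ are
\[
\rho(P):=\begin{cases}0&\text{if }\ell(P)\le0.32,\\ 1&\text{if }0.32<\ell(P)\le0.5,\\ 2&\text{if }\ell(P)>0.5,\end{cases}
\qquad\qquad v(P):=\ell(P).
\]
A sealed piece has rank $2$ and volume $0.68$. For a family $\cP$ of pieces, $\rho(\cP)$ is its total rank, $v(\cP)$ is its total volume, and $a(\cP)$ is its number of sealed pieces.
\end{definition}

A sealed piece will get a bin to itself, and the rank counts the half-bins that we set aside for a piece. Pieces are unsealed unless stated otherwise.

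The pieces of the solution against which we compete are measured on a different scale. Such a piece $Q$ has a \emph{type} (tiny, small, medium, big or huge) and a \emph{budget} $b(Q)$:
\begin{center}
\begin{tabular}{lccccc}
\toprule
type & $\tT$ & $\tS$ & $\tM$ & $\tB$ & $\tH$\\
\midrule
load $\ell(Q)$ & $(0,0.28]$ & $(0.28,0.44]$ & $(0.44,0.5]$ & $(0.5,0.96]$ & $(0.96,1]$\\
budget $b(Q)$ & $0$ & $1$ & $1$ & $2$ & $3$\\
\bottomrule
\end{tabular}
\end{center}
We write $u(Q)$ for the right endpoint of the interval that contains $\ell(Q)$. The two scales are related as follows, for an unsealed nonempty set $P$ of items of one class.
\begin{itemize}
\item[(O1)] If $\ell(P)\le\ell(Q)$, then $\rho(P)\le b(Q)$. The inequality is strict if $Q$ has type $\tH$.
\item[(O2)] If $Q$ has type $\tT$, $\tS$ or $\tB$ and $\ell(P)\le u(Q)+0.04$, then $P$ is a piece and $\rho(P)\le b(Q)$.
\end{itemize}

We first consider classes that may fit into two bins. Call class $c$ \emph{saturated} if
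\[
(2-\gamma)\,d_c\le W_c\le 2d_c .
\]

\begin{lemma}\label{lem:two}
\begin{enumerate}
\item[(i)] FF packs a saturated class $c$ into three bins, some of which may be empty. One of these bins has residual capacity at least $d_c/3$.
\item[(ii)] If $c$ is not saturated and $\items_c$ can be partitioned into two pieces, then a partition into at most two pieces can be found in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Run FF with capacity $d_c$. Four nonempty bins would hold more than $2d_c$, so three suffice. The lightest of the three has item weight at most $2d_c/3$.

(ii) Here $W_c<(2-\gamma)d_c$, and the heavier of the two pieces weighs at least $W_c/2$. Apply the knapsack scheme with capacity $d_c$, profits equal to weights, and accuracy $\gamma/2$. It returns a set $A$ with $(1-\gamma/2)W_c/2\le w(A)\le d_c$. The remaining items weigh at most $(1+\gamma/2)W_c/2<(1+\gamma/2)(1-\gamma/2)d_c<d_c$.
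\end{proof}

The next lemma imitates an unknown partition of a class. Up to three chosen pieces, called \emph{pinned}, are imitated with no increase in weight, and the others may grow slightly. A \emph{draft} is a partition of $\items_c$ into possibly empty sets, each of which is labeled with a type and as pinned or unpinned.

\begin{lemma}\label{lem:draft}
For each class $c$, a list of drafts with the following property can be computed in polynomial time. Let $Q_1,\dots,Q_q$ be any partition of $\items_c$ into pieces. Let $J\subsetneq\{1,\dots,q\}$ with $|J|\le3$, and let $K:=\{j\notin J: Q_j\text{ has type }\tH\}$. Then the list contains, up to order, a draft $P_1,\dots,P_q$ in which $P_j$ is labeled with the type of $Q_j$, the pinned sets are those indexed by $J$, and:
\begin{enumerate}
\item[(a)] $w(P_j)\le w(Q_j)$ for $j\in J$;
\item[(b)] $s_c+w(P_j)\le u(Q_j)+4\eps d_c$ for $j\notin J$;
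\item[(c)] if $j\notin J$ and $Q_j$ has type $\tM$, then every coarse item of $P_j$ weighs at most $1/2-s_c$;
\item[(d)] the coarse items of $U:=\bigcup_{j\in K}P_j$ fit into $|K|$ bins of capacity $d_c$;
\item[(e)] $w(U)\ge\sum_{j\in K}\bigl(w(Q_j)-\eps\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide the coarse items into \emph{groups} according to the value of $\lceil w_i/(\eps^2d_c)\rceil$ and to whether $w_i\le1/2-s_c$. There are at most $\eps^{-2}+1$ groups. The \emph{configuration} of a piece consists of its type and its number of items in each group. The number of possible configurations is bounded by an absolute constant. Number the unpinned pieces according to a fixed order of the configurations in which type $\tH$ comes first, and fix an order of the fine items. The draft is built in three steps.

\emph{Step 1.} For each $j\in J$ in turn, put the coarse items of $Q_j$ into $P_j$. Then add the longest prefix of the remaining fine items that keeps $w(P_j)\le w(Q_j)$. This gives (a). If any fine item remains after this step, then $w(P_j)>w(Q_j)-\eps d_c$ for all $j\in J$.

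\emph{Step 2.} For each $j\notin J$ in turn, give $P_j$ as many items of each group as $Q_j$ has, always taking the lightest remaining ones. This places all coarse items. Property (c) follows from the definition of the groups. Within each group, $U$ receives the lightest items outside the pinned pieces. Its coarse items can therefore be matched to those of $\bigcup_{j\in K}Q_j$ so that each is no heavier than its partner, which gives (d). Weights within a group differ by less than $\eps^2d_c$, and a piece has fewer than $1/\eps$ coarse items. So the coarse weights of $P_j$ and $Q_j$ differ by at most $\eps d_c$, and (b) holds at this point.

\emph{Step 3.} Put each remaining fine item into the first unpinned set for which (b) remains true. A set $P_j$ that rejects a fine item satisfies
\begin{equation}\label{eq:reject}
w(P_j)>u(Q_j)-s_c+3\eps d_c\ge w(Q_j)+3\eps d_c .
\end{equation}
There is at least one unpinned set, and there are at most three pinned ones. If an item were rejected by all unpinned sets, then \eqref{eq:reject} and Step~1 would give $\sum_jw(P_j)>\sum_jw(Q_j)=W_c$, which is impossible. Hence every item is placed.

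We now prove (e). If an unpinned set with index outside $K$ receives a fine item, then all sets indexed by $K$ have rejected that item, and (e) follows from \eqref{eq:reject}. Otherwise $U$ contains every fine item left after Step~1. That step used no more fine weight than the pinned pieces contain, so $U$ has at least as much fine weight as $\bigcup_{j\in K}Q_j$. Its coarse weight is smaller by at most $\eps|K|$, and (e) follows.

The construction depends only on the types, coarse items and prefix lengths of at most three pinned sets, and on the number of unpinned pieces with each configuration. These data take $n^{O(1)}$ values. We run the construction for all of them and keep the outcomes that partition $\items_c$.
\end{proof}

By (O2), the growth allowed by (b) matters only for types $\tM$ and $\tH$. The next lemma repairs these sets.

\begin{lemma}\label{lem:repair}
Given a draft that satisfies (b)--(d), the following can be done in polynomial time.
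\begin{enumerate}
\item[(i)] The union of two unpinned sets labeled $\tM$ can be partitioned into a set of load at most $1$ and a set of load at most $0.32$, either of which may be empty.
\item[(ii)] If $|K|\ge3$, then $U$ can be partitioned into at most $4|K|/3$ pieces.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $V$ be the union and let $e:=s_c+w(V)-1$ be its excess. By (b), $e\le0.08-s_c$. If $e\le0$, keep $V$ whole. Otherwise $s_c<0.08$, and it suffices to find $Y\subseteq V$ with $w(Y)\ge e$ and $\ell(Y)\le0.32$.

Call an item \emph{heavy} if $s_c+w_i>0.32$. Heavy items are coarse. Two of them together have load greater than $0.64-s_c>0.54$, so by (b) each of the two sets contains at most one. By (c), the heavy items of $V$ weigh at most $1-2s_c\le 1-s_c$ in total. The other items of $V$ thus weigh at least $e$. If one of them weighs at least $e$, let $Y$ consist of that item. If not, add them to $Y$ one at a time until $w(Y)\ge e$. In that case $\ell(Y)<s_c+2e\le0.16$.

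(ii) Let $h:=|K|$ and $h':=\lfloor4h/3\rfloor$. We have
\[
\lfloor(11h+6)/9\rfloor\le h'\qquad\text{and}\qquad h'\ge6h/5 .
\]
For $h=3,4,5$, both floors equal $h+1$. For $h\ge6$, use $(11h+6)/9\le4h/3$ and $h'\ge(4h-2)/3$. By (d), FFD therefore packs the coarse items of $U$ into at most $h'$ bins of capacity $d_c$. Add the fine items by FF. If bin $h'+1$ were opened, then $w(U)>0.99\,h'd_c>1.04\,h\,d_c$, contrary to (b).
\end{proof}

The \emph{candidate list} $\cL_c$ of class $c$ consists of the following partitions.
\begin{itemize}
\item[(C1)] The single set $\items_c$.
\item[(C2)] The partition computed by the procedure of Lemma~\ref{lem:two}(ii).
\item[(C3)] The \emph{repaired version} of each draft of Lemma~\ref{lem:draft}. To obtain it, arrange the unpinned sets labeled $\tM$ in pairs, with at most one left over, and apply Lemma~\ref{lem:repair}(i) to each pair. If at least three unpinned sets are labeled $\tH$, replace them by the pieces of Lemma~\ref{lem:repair}(ii) and seal those pieces. Leave all other sets unchanged.
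\end{itemize}
Empty sets are dropped. A candidate is discarded if its procedure fails or if one of its sets has load above $1$. Thus $\cL_c$ is a list of splittings, and it is computed in polynomial time.

\begin{definition}\label{def:faithful}
Let $Q_1,\dots,Q_q$ be a partition of $\items_c$ into pieces, $h$ of which have type $\tH$. A splitting $\cP$ of $c$ is \emph{faithful} to this partition if
\[
|\cP|\le\frac43\,q,\qquad
\rho(\cP)\le\sum_{j}b(Q_j),\qquad
v(\cP)\le\sum_j\ell(Q_j),\qquad
a(\cP)\le\begin{cases}0&\text{if }h\le2,\\ 4h/3&\text{if }h\ge3.\end{cases}
\]
It is \emph{thrifty} if, in addition, the inequality for $\rho(\cP)$ is strict.
\end{definition}

\begin{lemma}\label{lem:faithful}
Let $Q_1,\dots,Q_q$ be a partition of $\items_c$ into pieces, where $q\ne2$ if $c$ is saturated.
\begin{enumerate}
\item[(i)] The list $\cL_c$ contains a faithful splitting.
\item[(ii)] Suppose that some piece has type $\tH$, and that the partition does not consist of exactly one $\tH$-piece and one $\tM$-piece. Then $\cL_c$ contains a thrifty splitting.
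\item[(iii)] Suppose that no piece has type $\tH$. Let $Q$ be one of the pieces, and suppose that the partition does not consist of $Q$ and exactly one further piece, of type $\tM$. Then $\cL_c$ contains a thrifty splitting, or a faithful splitting in which a set $P$ of unsealed items satisfies $\ell(P)\le\ell(Q)$ and $\rho(P)=b(Q)$. Here $P$ is a piece of the splitting, except that it may be empty when $b(Q)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We give the empty set rank $0$. Note that $\sum_j\ell(Q_j)=W_c+qs_c$. A splitting with at most $q$ pieces, none of them sealed, therefore meets every requirement of Definition~\ref{def:faithful} except possibly the one on the rank.

We begin with three special cases. If $q=1$, then (C1) proves all claims by (O1). If $q=2$ and the types are $(\tH,\tH)$ or $(\tH,\tM)$, then $c$ is not saturated, and (C2) has rank at most $4$. The total budget is $6$ or $4$, respectively, so the claims hold. If $q=3$ and the types are $(\tH,\tH,\tM)$, pin the two $\tH$-pieces in Lemma~\ref{lem:draft}. The repair leaves this draft unchanged, and its third set has load at most $0.54$. The rank is thus at most $6$, while the total budget is $7$.

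In every other case, let $h$ be the number of $\tH$-pieces and choose $J$ as follows. If $h\le2$, pin all $\tH$-pieces. When proving (iii), pin $Q$. Finally, if the number of unpinned $\tM$-pieces is odd, pin one of them. Then $|J|\le3$. If all pieces were pinned, the partition would consist of at most two $\tH$-pieces and at most one $\tM$-piece, or of $Q$ and at most one further $\tM$-piece. These partitions were treated above or are excluded in (iii). Hence Lemma~\ref{lem:draft} applies. Let $\cP$ be the repaired version of its draft. All unpinned $\tM$-sets are paired. Moreover, $K=\emptyset$ if $h\le2$, and $|K|=h$ otherwise.

By (a), (b), (O2) and Lemma~\ref{lem:repair}, all sets of $\cP$ are pieces, so $\cP\in\cL_c$. At most $q-|K|$ of them are unsealed, and at most $4|K|/3$ are sealed. This gives the bounds on $|\cP|$ and $a(\cP)$. By (e), the unsealed pieces have total load at most
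\[
W_c-w(U)+(q-|K|)s_c\le\sum_j\ell(Q_j)-\sum_{j\in K}\bigl(\ell(Q_j)-\eps\bigr)\le\sum_j\ell(Q_j)-0.95\,|K| .
\]
The sealed pieces have volume at most $0.68\cdot4|K|/3\le0.95\,|K|$, so the volume bound holds.

We compare rank and budget part by part. A pinned set is within its budget by (a) and (O1). An unpinned set labeled $\tT$, $\tS$ or $\tB$ is within its budget by (b) and (O2). A repaired pair of $\tM$-sets has rank at most $2+0$ and budget $2$. The sealed pieces have rank at most $8|K|/3$ and budget $3|K|$. This proves (i). If $h\ge1$, the comparison is strict for a pinned $\tH$-set or for the sealed pieces, which proves (ii). For (iii), let $P$ be the pinned set that corresponds to $Q$. Then $\ell(P)\le\ell(Q)$, and either $\rho(P)=b(Q)$ or $\cP$ is thrifty.
\end{proof}

\section{Approximation via selection and packing}\label{sec:algorithm}

We now choose one splitting per class and assign the pieces to bins. In doing so, we treat a piece as an indivisible object whose size is its load. If two pieces of one class end up in the same bin, the actual load and setup cost can only be smaller.

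An \emph{anchor} is a set of unsealed pieces of positive rank whose ranks sum to $3$ and whose loads sum to at most $1$. Let $\cP$ be a family of disjoint pieces, and let $\cG\subseteq\cP$ be empty or an anchor. The procedure $\textsc{Pack}(\cP,\cG)$ first puts $\cG$ into one bin, if $\cG$ is nonempty. It then gives each remaining piece of rank $2$ a new bin, and packs the remaining pieces of rank $1$ two to a new bin, with at most one left alone. Finally, it adds the pieces of rank $0$ by FF, skipping the bins that hold a sealed piece.

\begin{lemma}\label{lem:pack}
Let $\kappa\ge2$ be an integer and let $N:=\lfloor3\kappa/2\rfloor$. Suppose that $a(\cP)<N$ and $v(\cP)\le\kappa+0.02$. Suppose also that $\rho(\cP)\le2N$ if $\cG$ is empty, and that $\rho(\cP)\le2N+1$ if $\cG$ is an anchor. Then $\textsc{Pack}(\cP,\cG)$ uses at most $N$ bins.
\end{lemma}

\begin{proof}
The pieces of positive rank occupy $\lceil\rho(\cP)/2\rceil$ bins if $\cG$ is empty, and $1+\lceil(\rho(\cP)-3)/2\rceil$ bins otherwise. In both cases this is at most $N$.

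Suppose that a piece of load $x\le0.32$ opens bin $N+1$. Each of the first $N$ bins either holds a sealed piece, of volume $0.68$, or holds volume greater than $1-x\ge0.68$. Since $a(\cP)<N$, at least one bin is of the second kind. That bin and the new piece together have volume greater than $1$. As $2N+1\ge3\kappa$ and $N\ge3$, we obtain
\[
v(\cP)>0.68\,(N-1)+1=\frac{2N+1}3+\frac{N-1}{75}\ge\kappa+\frac2{75}>\kappa+0.02,
\]
a contradiction.
\end{proof}

A \emph{selection} consists of a set $\classes'$ of saturated classes, to be packed separately, and a splitting $\cP_c\in\cL_c$ for every $c\notin\classes'$. Let $\cP$ be the union of these splittings. The \emph{price} and the \emph{signature} of the selection are
\[
\sum_{c\in\classes'}3f_c+\sum_{c\notin\classes'}|\cP_c|\,f_c
\qquad\text{and}\qquad
\Bigl(|\classes'|,\ \rho(\cP),\ a(\cP),\ \sum_{c\notin\classes'}\lceil100\,n\,v(\cP_c)\rceil\Bigr).
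\]
A \emph{seed} prescribes splittings $\cP_c\in\cL_c$ for at most three classes, together with a set $\cG$ of their pieces that is empty or an anchor. Algorithm~\ref{alg:SP} states the \emph{split-and-pack} algorithm SP. Its third phase covers two boundary cases and is described in Lemma~\ref{lem:exceptional}.

\medskip
\begin{algorithm}[H]
\caption{The split-and-pack algorithm SP}\label{alg:SP}
\KwIn{A BPPS instance.}
\KwOut{A list $\Omega$ of feasible solutions, and a cheapest member of $\Omega$.}
\tcp{Phase 1: class-wise splitting}
compute $\cL_c$ for every $c\in\classes$, and set $\Omega\leftarrow\emptyset$\;
\tcp{Phase 2: selection and packing}
\ForEach{seed}{
 \ForEach{signature of a selection that agrees with the seed}{
  find such a selection $(\classes',\cP)$ of minimum price\;
  pack each class of $\classes'$ separately by FF, and pack $\cP$ by $\textsc{Pack}(\cP,\cG)$\;
  add the resulting solution to $\Omega$\;
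 }
}
\tcp{Phase 3: exceptional solutions}
add the solutions of Lemma~\ref{lem:exceptional} to $\Omega$\;
\Return $\Omega$ and a member of $\Omega$ of minimum total cost\;
\end{algorithm}
\medskip

Phase~2 takes polynomial time. There are polynomially many seeds, and a signature consists of four nonnegative integers of size $O(n^2)$. Both price and signature are sums over the classes. For a fixed seed, we can therefore process the classes one by one and keep a cheapest partial selection for each partial signature. Every solution built in Phase~2 is feasible, and its setup cost is at most the price of its selection.

\medskip
For the analysis, fix any feasible solution $\cS^\star$, not necessarily optimal, and let $k:=|\cS^\star|$. The nonempty sets $S\cap\items_c$ with $S\in\cS^\star$ are the \emph{reference pieces} of class $c$, and $q^\star_c$ is their number. The words faithful and thrifty now refer to these pieces. Define
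\[
\classes_2:=\{c\in\classes: c\text{ is saturated and }q_c^\star=2\},\qquad \cR:=\classes\setminus\classes_2,\qquad t:=|\classes_2| .
\]
Let $\Delta:=\max_{c\in\classes_2}d_c$, with $\Delta:=0$ if $t=0$, and let $z:=\gamma n\Delta=\Delta/(100n)\le0.01$.

The two reference pieces of a class $c\in\classes_2$ have total load $W_c+2s_c\ge2-\gamma d_c$. Each of them thus has load above $1/2$, and the classes of $\classes_2$ occupy $2t$ distinct bins. The other reference pieces in these bins are called \emph{stray}. Their total load is at most $\sum_{c\in\classes_2}\gamma d_c\le z$, so they all have type $\tT$. The remaining $\kappa:=k-2t$ bins of $\cS^\star$ are called \emph{ordinary}. Every reference piece of a class in $\cR$ is stray or lies in an ordinary bin, and hence
\begin{equation}\label{eq:load}
\sum_{c\in\cR}(W_c+q_c^\star s_c)\le\kappa+z .
\end{equation}
Let $N:=\lfloor3\kappa/2\rfloor$. Our goal is to show that $\Omega$ contains a solution $\cS$ with
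\begin{equation}\label{eq:goal}
|\cS|\le3t+N
\qquad\text{and}\qquad
F(\cS)\le\Phi:=\sum_{c\in\classes_2}3f_c+\frac43\sum_{c\in\cR}q_c^\star f_c .
\end{equation}

The next lemma supplies the rank condition of Lemma~\ref{lem:pack}. Its second alternative is what saves the last bin when $\kappa$ is odd.

\begin{lemma}\label{lem:parity}
There are faithful splittings $\cP_c\in\cL_c$, $c\in\cR$, whose union $\cP$ either has $\rho(\cP)\le2N$, or has $\rho(\cP)\le2N+1$ and contains an anchor.
\end{lemma}

\begin{proof}
Consider the reference pieces of positive budget in an ordinary bin. Each has load above $0.28$. An $\tH$-piece leaves room for no other such piece. A $\tB$-piece leaves room for at most one, which has budget $1$. If neither type occurs, there are at most three such pieces, and if there are three, each has load below $0.44$. So the bin has total budget at most $3$, and equality holds only if its pieces of positive budget are
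\begin{equation}\label{eq:bins}
\text{one $\tH$-piece,}\qquad\text{one $\tB$-piece and one piece of budget $1$,}\qquad\text{or three $\tS$-pieces.}
\end{equation}
Stray pieces have budget $0$. The classes of $\cR$ therefore have total budget at most $3\kappa\le2N+1$.

Lemma~\ref{lem:faithful} applies to every class of $\cR$ and provides faithful splittings. If the total budget is at most $2N$, or if some list $\cL_c$ with $c\in\cR$ contains a thrifty splitting, we obtain $\rho(\cP)\le2N$. Assume that neither holds. Then the total budget is the odd number $2N+1=3\kappa$, and every ordinary bin is as in \eqref{eq:bins}.

Call a class of $\cR$ \emph{paired} if it has exactly two reference pieces, of types $(\tH,\tM)$ or $(\tM,\tM)$, and \emph{unpaired} otherwise. By Lemma~\ref{lem:faithful}(ii), unpaired classes have no $\tH$-piece. Paired classes have even budget. Some unpaired class thus has odd budget, and so has a piece of budget $1$. Among all budget-$1$ reference pieces of unpaired classes, let $X$ be one of \emph{maximum load}. Let $\mathcal Q$ be the set of pieces of positive budget in the bin of $X$. By \eqref{eq:bins}, $\mathcal Q$ consists of $X$ and a $\tB$-piece, or of three $\tS$-pieces. In both cases its members belong to distinct unpaired classes.

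We claim that Lemma~\ref{lem:faithful}(iii) applies to every $Q\in\mathcal Q$. If it does not, the class of $Q$ has exactly one other reference piece $Q'$, and $Q'$ has type $\tM$. The choice of $X$ gives $\ell(Q')\le\ell(X)$. Thus $X$ also has type $\tM$, and $\mathcal Q$ consists of $X$ and a $\tB$-piece. We cannot have $Q=X$, since the class of $X$ would then be paired. So $Q$ is the $\tB$-piece, and
\[
\ell(Q\cup Q')\le\ell(Q)+\ell(Q')\le\ell(Q)+\ell(X)\le1 .
\]
The whole class of $Q$ is then a single piece, of rank at most $2$, while its budget is $3$. Hence candidate (C1) is thrifty, contrary to our assumption. This proves the claim.

Since there are no thrifty candidates, the class of each $Q\in\mathcal Q$ has a faithful candidate with an unsealed piece of rank $b(Q)$ and load at most $\ell(Q)$. These pieces form an anchor. Choose any faithful candidates for the other classes of $\cR$. The total rank is then at most the total budget $2N+1$.
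\end{proof}

Lemma~\ref{lem:pack} also requires $\kappa\ge2$ and $a(\cP)<N$. We treat directly the cases in which these conditions may fail. Call $\cS^\star$ \emph{exceptional} if $\kappa\le1$, or if $\kappa=3$ and some class has three reference pieces of type $\tH$.

\begin{lemma}\label{lem:exceptional}
In polynomial time, and without knowledge of $\cS^\star$, one can compute at most $m+1$ feasible solutions, one of which satisfies \eqref{eq:goal} if $\cS^\star$ is exceptional.
\end{lemma}

\begin{proof}
We give one construction for $\kappa\le1$, and one for $\kappa=3$ that depends only on the class with three $\tH$-pieces. The algorithm tries the first, tries the second for every class, and keeps the feasible outcomes.

In both cases the set $\classes_2$ will be identified, and with it $\Delta$ and $z$. Each class of $\classes_2$ receives three bins by Lemma~\ref{lem:two}(i). If $t>0$, one of these bins, the \emph{spare bin}, has residual capacity at least $\Delta/3\ge\max\{n,2\}\,z$. If $t=0$, then $z=0$ and nothing will be sent to the spare bin. Bins that stay empty are dropped.

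\smallskip
\emph{Case 1: $\kappa\le1$.} A saturated class has at least two reference pieces, of total load at least $2-\gamma>1+z$. By \eqref{eq:load}, $\classes_2$ is therefore the set of all saturated classes. Define
\[
E_c:=\{i\in\items_c:s_c+w_i\le z\}\quad(c\in\cR),\qquad \cR':=\{c\in\cR:s_c+W_c>z\}.
\]
Every stray piece of class $c$ is contained in $E_c$, and $E_c=\items_c$ for $c\in\cR\setminus\cR'$. The union of all sets $E_c$ has load at most $nz$, so any part of it fits into the spare bin. Every class of $\cR'$ is active in the ordinary bin. In particular, $\cR'=\emptyset$ if $\kappa=0$.

Write $f(\cK):=\sum_{c\in\cK}f_c$. Consider the knapsack problem of maximizing $f(\cK)$ over $\cK\subseteq\cR'$ subject to
\begin{equation}\label{eq:knap}
\sum_{c\in\cK}w(E_c)\le1-\sum_{c\in\cR'}\bigl(s_c+W_c-w(E_c)\bigr).
\end{equation}
The set $\cK^\star$ of classes of $\cR'$ with no stray piece satisfies \eqref{eq:knap}, because the ordinary bin has load at most $1$. The knapsack scheme with accuracy $1/3$ thus returns a feasible $\cK$ with $f(\cK)\ge\frac23f(\cK^\star)$. Send $E_c$ to the spare bin for every $c\in\cR\setminus\cK$. By \eqref{eq:knap}, the remaining items of the classes in $\cR$ fit into one bin, and there are none if $\kappa=0$. We have used at most $3t+\kappa=3t+N$ bins. The classes of $\cR$ incur setup cost at most
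\[
f(\cR)+f(\cR'\setminus\cK)\le f(\cR)+f(\cR'\setminus\cK^\star)+\tfrac13f(\cK^\star)\le\frac43\sum_{c\in\cR}q_c^\star f_c ,
\]
where the last step uses $q_c^\star\ge2$ for $c\in\cR'\setminus\cK^\star$.

\smallskip
\emph{Case 2: $\kappa=3$ and class $c$ has three $\tH$-pieces.} Each ordinary bin holds one of these pieces, so any further reference piece of $c$ is stray. Let $O$ be the set of all items of the classes in $\cR\setminus\{c\}$. By \eqref{eq:load},
\begin{equation}\label{eq:three}
\ell(O)+W_c\le3d_c+z
\qquad\text{and}\qquad
\ell(O)\le3+z-3\cdot0.96\le0.13 .
\end{equation}
No class of $\cR\setminus\{c\}$ is thus saturated, and $\classes_2$ is the set of saturated classes other than $c$.

An item in a stray piece of $c$ weighs at most $z-s_c\le\eps d_c$, so it is fine. Hence $c$ has fewer than $300$ coarse items, and they fit into three bins. Find such a packing by exhaustive search. Add the fine items of $c$ to these three bins by FF, and let $Y$ be the set of items that do not fit. If $Y=\emptyset$, put $O$ into a fourth bin. Otherwise each of the three bins has item weight above $0.99\,d_c$, so $w(Y)<W_c-2.97\,d_c$. Then \eqref{eq:three} gives
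\[
\ell(O)+w(Y)<0.03\,d_c+z .
\]
If $z\le d_c/2$, then $Y\cup O$ fits into a fourth bin. If $z>d_c/2$, then $\ell(O)<2z$, and we send $O$ to the spare bin. In this last situation $s_c>1-2z>z$, so $c$ has no stray piece and $W_c\le3d_c$. Therefore $Y$ fits into a fourth bin.

We have used at most $3t+4=3t+N$ bins. Class $c$ is active in at most $4\le\frac43q_c^\star$ of them, and every other class of $\cR$ is active in one. So \eqref{eq:goal} holds.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Algorithm SP runs in polynomial time. For every feasible solution $\cS^\star$, its list $\Omega$ contains a feasible solution $\cS$ with
\[
|\cS|\le\left\lfloor\frac32\,|\cS^\star|\right\rfloor
\qquad\text{and}\qquad
F(\cS)\le\frac32\,F(\cS^\star).
\]
\end{theorem}

\begin{proof}
Each phase was shown above to take polynomial time. We have $3t+N=\lfloor3k/2\rfloor$. Since $q_c^\star=2$ for $c\in\classes_2$, we also have $\Phi\le\frac32\sum_{c\in\classes}q_c^\star f_c=\frac32F(\cS^\star)$. It is therefore enough to establish \eqref{eq:goal}. By Lemma~\ref{lem:exceptional}, we may assume that $\cS^\star$ is not exceptional. In particular, $\kappa\ge2$.

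Let $\cP$ be the union of the faithful splittings of Lemma~\ref{lem:parity}. Together with $\classes'=\classes_2$, they form a selection of price at most $\Phi$. Faithfulness and \eqref{eq:load} give $v(\cP)\le\kappa+0.01$.

Next we check that $a(\cP)<N$. The $\tH$-pieces of the classes in $\cR$ lie in distinct ordinary bins, so $a(\cP)\le\lfloor4\kappa/3\rfloor$. For $\kappa=2,4,5$ this bound is $2,5,6$, while $N$ is $3,6,7$. For $\kappa\ge6$ we have $4\kappa/3+1\le3\kappa/2$. For $\kappa=3$, no class has three $\tH$-pieces, so $a(\cP)=0$.

If $\rho(\cP)\le2N$, take the empty seed. Otherwise, take the seed formed by the anchor of Lemma~\ref{lem:parity} and by the splittings, at most three, that contain its pieces. For this seed, Phase~2 finds a selection with the same signature as ours and with price at most $\Phi$. That selection packs $t$ classes separately, using at most $3t$ bins. Its family of pieces $\widehat\cP$ contains the set $\cG$ of the seed, and satisfies $\rho(\widehat\cP)=\rho(\cP)$ and $a(\widehat\cP)=a(\cP)$. The last entry of the signature gives
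\[
v(\widehat\cP)\le\frac1{100n}\sum_{c\in\cR}\lceil100\,n\,v(\cP_c)\rceil\le v(\cP)+\frac m{100n}\le\kappa+0.02 .
\]
By Lemma~\ref{lem:pack}, $\textsc{Pack}(\widehat\cP,\cG)$ uses at most $N$ bins. The solution added to $\Omega$ thus satisfies \eqref{eq:goal}.
\end{proof}

\begin{corollary}\label{cor:main}
SP is a $3/2$-approximation algorithm for the BPPS. Unless $\mathsf P=\mathsf{NP}$, the smallest absolute ratio and the smallest asymptotic ratio attainable in polynomial time are both equal to $3/2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to an optimal solution $\cS^\star$. The cheapest member of $\Omega$ costs at most $\frac32r|\cS^\star|+\frac32F(\cS^\star)=\frac32\opt(I)$. The lower bounds follow from Proposition~\ref{prop:asymptotic}.
\end{proof}

Each factor in Theorem~\ref{thm:main} is also best possible on its own. Give every class unit setup cost in the instances of Proposition~\ref{prop:asymptotic}. The setup cost of any solution then equals its number of bins. A factor below $3/2$ for either component would thus decide \textsc{Partition}, whatever is allowed for the other.

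For the setup costs, only saturated classes force the full factor. By \eqref{eq:goal}, the solution of Theorem~\ref{thm:main} in fact satisfies
\[
F(\cS)\le\frac43\,F(\cS^\star)+\frac13\sum_{c\in\classes_2}f_c ,
\]
so the factor for this component is $4/3$ on instances with no saturated class.

\section{Conclusions}\label{sec:conclusions}

The BPPS can be approximated within a factor $3/2$ in polynomial time, and the bound holds for the number of bins and for the setup cost at once. This improves the factor $2$ of \citet{B25b} and closes the gap they left open. Setups therefore leave the absolute approximability threshold of bin packing unchanged, while they raise the asymptotic threshold from $1$ to $3/2$. By Proposition~\ref{prop:oblivious}, a deterministic algorithm must consult the costs to achieve any factor below $2$.

The running time of SP is a polynomial of very large degree, because of the enumeration in Lemma~\ref{lem:draft}, and we do not propose it as a practical method. It would be useful to obtain the same factor with a running time close to that of FFD. Our asymptotic lower bound uses setup weights equal to half the capacity. With zero setup costs, it remains to determine the asymptotic threshold as a function of the largest ratio $s_c/d$.

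\appendix
\section{Notation summary}

The main symbols of Sections~\ref{sec:split} and~\ref{sec:algorithm}, where the bin capacity is $1$, are listed below.

\begin{center}\small
\begin{tabular}{ll}
\toprule
\textbf{Classes and splittings} & \\
\midrule
$d_c$, $W_c$ & Capacity $1-s_c$ left for items, and total item weight, of class $c$\\
$\eps$, $\gamma$ & The accuracies $0.01$ and $1/(100n^2)$\\
$\cL_c$ & Candidate splittings of class $c$\\
$\rho(\cP)$, $v(\cP)$, $a(\cP)$ & Rank, volume, and number of sealed pieces of $\cP$\\
$\cG$, $\Omega$ & Anchor (or empty set) of a seed, and list of solutions of SP\\
\midrule
\textbf{Reference solution $\cS^\star$} & \\
\midrule
$k$, $q_c^\star$ & Number of bins, and number of pieces of class $c$\\
$b(Q)$, $u(Q)$ & Budget of piece $Q$, and largest load of its type\\
$\classes_2$, $t$ & Saturated classes with two pieces, and their number\\
$\cR$ & All other classes\\
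$\Delta$, $z$ & Largest $d_c$ in $\classes_2$, and bound $\Delta/(100n)$ on the stray load\\
$\kappa$, $N$ & Number $k-2t$ of ordinary bins, and $\lfloor3\kappa/2\rfloor$\\
$\Phi$ & Target setup cost in \eqref{eq:goal}\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
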